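# A Short Proof of the Error Exponents for Nonparametric Change Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— The error bounds of He, Ben-David, and Tong for detecting a change of distribution over a Vapnik-Chervonenkis class are revisited. All four bounds are derived in about half a page from Sauer's lemma and the tail bounds for coin tossing, and three of them are improved. No uniform law of large numbers is used, and neither is the triangle inequality for the relative distance. The wider null hypothesis, under which the two distributions agree only on the class, is also treated. A redrawing argument gives the same false alarm bound there, with no loss in any constant.**

***Index Terms*— Nonparametric change detection, Error exponents, Vapnik-Chervonenkis theory, Relative deviations.**

## I. Introduction

A fusion center receives the locations of alarmed sensors at two different times and must decide whether their distribution has changed. He, Ben-David, and Tong [1] proposed comparing the two collections on every region in a class $\mathcal A$, such as disks or stripes. A change is declared when the absolute or the relative discrepancy on some region exceeds a threshold. Their main theorem [1, Theorem 3.1] gives exponential bounds on the false alarm and miss probabilities of both detectors.

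Its proof goes through uniform convergence: each collection is shown to approximate its own distribution on all of $\mathcal A$ at once. For the relative discrepancy this is the hard part. We show that it can be omitted.

### A. Summary of Results

The main simplification concerns missed detection. Take one set whose two probabilities differ, and move these probabilities toward each other by equal amounts until their discrepancy equals the threshold. Their sum stays fixed, and hence so does the denominator of the relative discrepancy. A miss then forces one of two binomial variables to deviate by that amount. This treats both detectors together and removes the VC-dimension from the miss bounds. When the two distributions are equal, one classical swapping argument gives both false alarm bounds, and the proof is complete.

A footnote in [1] describes the null hypothesis more widely, as agreement of the two distributions on $\mathcal A$. Swapping is then invalid. We replace it by an argument that redraws points at random and rests on a one-line computation. It gives both false alarm bounds under the wider hypothesis. For the relative discrepancy, this case is not covered by the proof in [1], which quotes an inequality for $2n$ points from a single distribution.

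### B. Related Work and Organization

The proof in [1] imports three inequalities from the report [2], which we know only through the statements quoted in [1]. The first is a two-sample form of the Vapnik-Chervonenkis inequality [3]. The second is the relative false alarm bound for equal distributions. The third is what results from combining uniform one-sample relative deviation bounds with the triangle inequality for the relative discrepancy [4].

The one-sample relative bounds are delicate. The proof of Anthony and Shawe-Taylor [5] needs a lower bound on the probability that a binomial variable exceeds its mean, later proved in [6], and the opposite tail needs a separate argument [7]. The simplest treatment we know is Portier's [8]. It uses a ghost sample, a convexity lemma for each tail, random swaps, and a further argument for sets that contain no sample point. Of all these steps we retain only the swaps. That step is not ours: it goes back to [3], and in its relative form to [5]. Restricting a miss to one set is also the first step in [1], although a uniform bound is then applied to that set.

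We have not seen the redrawing argument elsewhere, but several of its components are familiar. Exchanging sample points with independent copies comes from [3]. Catoni [9] reduces the resulting loss in the exponent by enlarging the ghost sample, which increases the number of patterns to be counted. Our products are the betting products of Kelly [10], and their expected supremum is akin to Shtarkov's sum [11]. Charging an outcome to the first event that contains it is the device of Karp and Luby [12].

Section II fixes the notation. Section III states the theorem, which is proved in the Appendix. Section IV treats the wider null hypothesis, and Section V compares the proofs.

## II. The Problem Statement

### A. The Model

Let $P_1,P_2$ be probability measures on $(\mathcal X,\mathcal F)$. The data $S=(X_i,Y_i)_{i=1}^n$ consist of independent points $X_i\sim P_1$ and $Y_i\sim P_2$. For a set $A$, let $S_1(A)$ and $S_2(A)$ be the fractions of the $X_i$ and of the $Y_i$ that lie in $A$.

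Fix a class $\mathcal A\subseteq\mathcal F$ of finite VC-dimension $d$. That is, $d$ is the largest size of a set all of whose subsets are cut out by members of $\mathcal A$. The *pattern* of $A$ on $S$ is

$$A|_S=\big(1_A(X_i),1_A(Y_i)\big)_{i=1}^n\in\{0,1\}^{2n},$$

and $V(S)=\{A|_S:A\in\mathcal A\}$.

As usual, events of the form "some member of $\mathcal A$ has a given pattern on finitely many random points" are taken to be measurable. This is automatic for countable classes. It also holds for closed disks, rectangles, and stripes, where rational parameters produce every pattern.

### B. Distance Measures

For $x,y\in[0,1]$, put

$$g(x,y)=\frac{x-y}{\sigma(x,y)},\qquad D(P_1,P_2)=\sup_{A\in\mathcal A}\big|g(P_1(A),P_2(A))\big|,$$

with $g(0,0)=0$. The choice $\sigma=1$ gives the *$\mathcal A$-distance* $D=d_{\mathcal A}$. The choice $\sigma(x,y)=\sqrt{(x+y)/2}$ gives the *relative $\mathcal A$-distance* $D=\phi_{\mathcal A}$. The empirical distance $D(S_1,S_2)$ is defined by the same formula. Since $(x+y)/2\le1$, we always have $d_{\mathcal A}\le\phi_{\mathcal A}$.

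### C. Detection

Given $\epsilon>0$, the detector $\delta_D$ declares a change if $D(S_1,S_2)>\epsilon$. We write $P_F(\delta_D)$ for the probability that it does so under the null hypothesis, and $P_M(\delta_D)$ for the probability that it fails to do so under a given alternative.

## III. Performance Guarantee

We use three textbook facts.

**Sauer's lemma** [13]. For every $S$,

$$|V(S)|\le\sum_{j\le d}\binom{2n}{j}\le(2n+1)^d. \tag{1}$$

**Hoeffding's inequality** [14]. If $\xi_i$ are independent fair signs, $k,t>0$, and $\sum_i c_i^2\le k$, then

$$\Pr\Big\{\Big|\sum_i\xi_ic_i\Big|>t\Big\}\le2e^{-t^2/(2k)}. \tag{2}$$

**Chernoff's bounds** [15, Theorem 2.1]. If $n\hat r$ is binomial with parameters $(n,r)$ and $\eta>0$, then

$$\Pr\{\hat r\le r-\eta\}\le e^{-n\eta^2/(2r)},\qquad \Pr\{\hat r\ge r+\eta\}\le e^{-n\eta^2/(2(r+\eta))}, \tag{3}$$

where $r>0$ in the first inequality.

*Theorem 3.1 (Detector Error Exponents):* Let $D$ be $d_{\mathcal A}$ or $\phi_{\mathcal A}$. If $P_1=P_2$, then

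$$P_F(\delta_D)\le2(2n+1)^de^{-n\epsilon^2/4}. \tag{4}$$

If $D(P_1,P_2)>\epsilon$, then

$$P_M(\delta_D)\le2e^{-n[D(P_1,P_2)-\epsilon]^2/16}. \tag{5}$$

*Proof:* Given in the Appendix.

We make two remarks. First, the theorem implies all four bounds of [1, Theorem 3.1], for every $n$, $d$, and $\epsilon$. Table I lists them, with $N=(2n+1)^d$ and $\Delta=D(P_1,P_2)-\epsilon$.

TABLE I. Comparison of Bounds

| | [1, (6)–(9)] | Theorem 3.1 |
|---|---|---|
| $P_F(\delta_{d_{\mathcal A}})$ | $8Ne^{-n\epsilon^2/32}$ | $2Ne^{-n\epsilon^2/4}$ |
| $P_F(\delta_{\phi_{\mathcal A}})$ | $2Ne^{-n\epsilon^2/4}$ | $2Ne^{-n\epsilon^2/4}$ |
| $P_M(\delta_{d_{\mathcal A}})$ | $8Ne^{-n\Delta^2/32}$ | $2e^{-n\Delta^2/16}$ |
| $P_M(\delta_{\phi_{\mathcal A}})$ | $16Ne^{-n\Delta^2/16}$ | $2e^{-n\Delta^2/16}$ |

Second, the size of the class matters only through the threshold. Both detectors have false alarm probability at most $\alpha$ at $\epsilon=2\sqrt{\log(2N/\alpha)/n}$. They then miss with probability at most $\beta$ whenever $D(P_1,P_2)\ge\epsilon+4\sqrt{\log(2/\beta)/n}$.

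## IV. Extension to Distributions That Agree Only on $\mathcal A$

Different distributions may agree on every set of the class. For example, planar distributions with the same marginals agree on all axis-aligned stripes. This section proves (4) in that generality, using only (1). A reader who takes the null hypothesis to be $P_1=P_2$ can skip it.

*Theorem 4.1:* The bound (4) holds for both detectors whenever $P_1(A)=P_2(A)$ for all $A\in\mathcal A$.

Write $a=nS_1(A)$ and $b=nS_2(A)$. The hypothesis is symmetric in the two collections. It therefore suffices to show that a set with $a>b$ triggers the detector with probability at most $(2n+1)^d/c$, where $c=e^{n\epsilon^2/4}$. Define

$$L_\lambda(A,S)=(1+\lambda)^a(1-\lambda)^b.$$

For $s\in[0,1]$, let $\lambda(s)=e^{s-s^2/2}-1$, which lies in $[0,3/4]$. The inequality $\cosh s\le e^{s^2/2}$ says that $1-\lambda(s)\ge e^{-s-s^2/2}$. Hence

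$$L_{\lambda(s)}(A,S)\ge e^{s(a-b)-s^2(a+b)/2}. \tag{6}$$

### A. Redrawing

Take spare points $X_i'\sim P_1$ and $Y_i'\sim P_2$, and variables $U_i$ uniform on $(0,1)$, all independent of each other and of $S$. Let $\mathbb E'$ denote expectation over the spare points.

For $m\in\{0,1,2\}^n$, form $S^m$ from $S$ by replacing $X_i$ with $X_i'$ where $m_i=1$, and $Y_i$ with $Y_i'$ where $m_i=2$. For each fixed $m$, the pairs $(S,S^m)$ and $(S^m,S)$ have the same law.

Given $\lambda\in[0,3/4]$, set $\mu_0=\lambda$ and $\mu_1=\min\{\lambda,1/4\}$, so that

$$\lambda(1-\lambda y)\le\mu_y\le\lambda,\qquad y\in\{0,1\}. \tag{7}$$

For a pattern $v=(x_i,y_i)_{i=1}^n$, define the random vector $M(v,\lambda)$ by

$$M_i=\begin{cases}1&\text{if }U_i<\mu_{y_i}(1-x_i),\\ 2&\text{if }U_i>1-\lambda y_i,\\ 0&\text{otherwise.}\end{cases} \tag{8}$$

The first two cases are exclusive because $\mu_1\le1-\lambda$. For a set with pattern $v$, this rule redraws only $X$-points outside the set and $Y$-points inside it. Put $w_\lambda(m,v)=\Pr\{M(v,\lambda)=m\}$.

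*Lemma 4.2:* If $P_1(A)=P_2(A)=p$, then for every value of $S$,

$$L_\lambda(A,S)\le\sum_m\mathbb E'\,w_\lambda(m,A|_{S^m}). \tag{9}$$

*Proof:* By independence, the right side is a product over $i$. Let $x=1_A(X_i)$ and $y=1_A(Y_i)$. The choices $m_i=0,1,2$ give the $i$th factor as

$$\big[1-\mu_y(1-x)-\lambda y\big]+\mu_y(1-p)+\lambda p=1-\lambda y+\mu_yx+(\lambda-\mu_y)p.$$

By (7), this is at least $(1+\lambda x)(1-\lambda y)$. ∎

### B. The $\mathcal A$-distance

Bound $w_\lambda(m,A|_{S^m})$ in (9) by the sum of $w_\lambda(m,v)$ over $v\in V(S^m)$, which does not depend on $A$. Since $S^m$ has the law of $S$,

$$\mathbb E\sup_{A\in\mathcal A}L_\lambda(A,S)\le\mathbb E\sum_{v\in V(S)}\sum_mw_\lambda(m,v)=\mathbb E|V(S)|.$$

If $a-b>n\epsilon$, then (6) with $s=\epsilon/2$ and $a+b\le2n$ gives $L_{\lambda(s)}(A,S)\ge c$. Markov's inequality and (1) prove Theorem 4.1 for $d_{\mathcal A}$. ∎

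### C. The Relative $\mathcal A$-distance

Here $\lambda$ must depend on the set. If $g(a/n,b/n)>\epsilon$, then (6) with $s=(a-b)/(a+b)$ gives

$$L_{\lambda(s)}(A,S)\ge e^{(a-b)^2/(2(a+b))}\ge c.$$

Let $\Lambda$ be the finite set of values $\lambda(s)$ arising from integers $0\le b<a\le n$. The *level* of $S$ is the least $\lambda\in\Lambda$, if there is one, such that $L_\lambda(A,S)\ge c$ for some $A\in\mathcal A$. Any such $A$ for this least $\lambda$ is a *witness*. We must bound the probability that $S$ has a level.

For $v\in\{0,1\}^{2n}$ and $\lambda\in\Lambda$, define the event

$$G_{v,\lambda}=\big\{S^{M(v,\lambda)}\text{ has level }\lambda\text{ and a witness }A\text{ with }A|_S=v\big\}.$$

We sum the probabilities of these events in two ways.

*Sum over $\lambda$.* Suppose $G_{v,\lambda}$ occurs with witness $A$, and let $\lambda'>\lambda$. Passing to $\lambda'$ in (8) keeps every earlier replacement. Each new replacement removes an $X_i\notin A$ or a $Y_i\in A$, so it cannot decrease $L_\lambda(A,\cdot)$. Thus $S^{M(v,\lambda')}$ has level at most $\lambda$, and $G_{v,\lambda'}$ fails. For fixed $v$ the events are therefore disjoint, and each implies $v\in V(S)$. Hence

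$$\sum_\lambda\Pr(G_{v,\lambda})\le\Pr\{v\in V(S)\}. \tag{10}$$

*Sum over $v$.* Conditioning on $M(v,\lambda)=m$ and exchanging $S$ with $S^m$ gives

$$\Pr(G_{v,\lambda})=\sum_mw_\lambda(m,v)\Pr\big\{S\text{ has level }\lambda\text{ and a witness }A\text{ with }A|_{S^m}=v\big\}.$$

Sum this over $v$ and condition on $S$. If $S$ has level $\lambda$, fix any one witness $A$ and keep only the term $v=A|_{S^m}$. What remains is the right side of (9), which is at least $c$. This bound is pointwise in $S$, so no measurable choice of witness is needed. Hence

$$\sum_v\Pr(G_{v,\lambda})\ge c\,\Pr\{S\text{ has level }\lambda\}. \tag{11}$$

Together, (10), (11), and (1) give

$$c\,\Pr\{S\text{ has a level}\}\le\mathbb E|V(S)|\le(2n+1)^d.$$

This proves Theorem 4.1 for $\phi_{\mathcal A}$. ∎

## V. Conclusion

The error exponents of [1] do not require uniform convergence. Table II shows what replaces each ingredient of the earlier proof.

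TABLE II. Comparison of Proofs

| Bound | Earlier route | This paper |
|---|---|---|
| Miss, $d_{\mathcal A}$ | Vapnik-Chervonenkis inequality | Two binomial tails |
| Miss, $\phi_{\mathcal A}$ | Uniform relative bounds for both tails, and the triangle inequality | The same two tails |
| False alarm, $P_1=P_2$ | Random swaps | Unchanged |
| False alarm, $d_{\mathcal A}$, agreement on $\mathcal A$ | Vapnik-Chervonenkis inequality | Lemma 4.2 and Markov's inequality |
| False alarm, $\phi_{\mathcal A}$, agreement on $\mathcal A$ | The quoted bounds give only the exponent $\epsilon^2/16$ | Lemma 4.2 and a double count, giving $\epsilon^2/4$ |

The constant $1/16$ in (5) is not optimized. It lets one argument serve both detectors.

## Appendix

### Proof of Theorem 3.1

*False alarm.* Since $d_{\mathcal A}\le\phi_{\mathcal A}$, it suffices to treat $\phi_{\mathcal A}$. Draw independent fair signs $\xi_i$, and swap $X_i$ with $Y_i$ whenever $\xi_i=-1$. As $P_1=P_2$, this preserves the law of the data.

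Condition on the unswapped data $S$. Consider a pattern $(x_i,y_i)_{i=1}^n\in V(S)$, and let $k=\sum_i(x_i+y_i)$. After the swaps, a set with this pattern triggers the detector exactly when

$$\Big|\sum_i\xi_i(x_i-y_i)\Big|>\epsilon\sqrt{nk/2}.$$

This is impossible if $k=0$. Otherwise it has probability at most $2e^{-n\epsilon^2/4}$ by (2), because $\sum_i(x_i-y_i)^2\le k$. Summing over the at most $(2n+1)^d$ patterns gives (4).

*Miss.* For either distance, $g(x,y)$ is strictly increasing in $x$ and, by antisymmetry, strictly decreasing in $y$. In the relative case this follows from

$$\frac{\partial}{\partial x}\,\frac{x-y}{\sqrt{x+y}}=\frac{x+3y}{2(x+y)^{3/2}}$$

and continuity at the origin.

Fix $A\in\mathcal A$ whose probabilities $p=P_1(A)$ and $q=P_2(A)$ satisfy $\gamma=|g(p,q)|-\epsilon>0$. By symmetry, assume $p>q$. Put $\sigma=\sigma(p,q)$ and $\eta=\sigma\gamma/2$. The numbers $p-\eta$ and $q+\eta$ have sum $p+q$ and difference $\sigma\epsilon$, so

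$$g(p-\eta,\,q+\eta)=\epsilon.$$

By monotonicity, a miss forces $S_1(A)\le p-\eta$ or $S_2(A)\ge q+\eta$. Since $q+\eta\le p\le2\sigma^2$, the bounds (3) give

$$P_M(\delta_D)\le2e^{-n\eta^2/(4\sigma^2)}=2e^{-n\gamma^2/16}.$$

Choosing $A$ so that $\gamma$ approaches $D(P_1,P_2)-\epsilon$ gives (5). ∎
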